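\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,bm,mathtools,booktabs}
\usepackage[round]{natbib}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assume}{Assumption}

\def\E{\mathrm{E}}
\def\R{\mathbb{R}}
\def\I{\mathbb{I}}
\def\D{\mathcal{D}}
\def\G{\mathcal{G}}
\def\V{\mathbf{V}}
\def\A{\mathbf{A}}
\def\x{\bm{x}}
\def\z{\bm{z}}
\def\e{\bm{e}}
\def\bt{\bm{\theta}}
\def\Err{\mathrm{Err}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}

\title{Optimal and Efficient Algorithms for Online Regression and Bandits with Huber-Contaminated Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies online regression and generalized linear bandits in which the contexts are adversarial and each response is replaced by an arbitrary outlier with probability $\eta<1/2$. Chen, Koehler, Moitra and Yau showed that the price of contamination can scale with the noise level $\sigma$ instead of the signal range $S$. However, their method solves semidefinite programs on stored data, its remainder terms grow as a power of the horizon $T$, and its dependence on $\eta$ misses the Gaussian lower bound by a logarithm. We close these gaps with a truncated online Newton step whose curvature matrix shrinks after a surprising response. Under Gaussian noise in dimension $d$, our regression algorithm has cumulative squared error $O(\sigma^2\eta^2T)+\widetilde O(\sigma^2d+S^2)$ and takes $O(d^2\log T)$ time per round. Our bandit algorithm has expected regret $O(\sigma\eta\sqrt d\,T)+\widetilde O(\sigma d\sqrt T+Sd)$. Analogous bounds hold for sub-Gaussian and heavy-tailed noise. For $\eta$ bounded away from $1/2$, lower bounds show that every term is optimal up to logarithmic factors, and that the contamination term for regression is optimal up to a constant.
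\end{abstract}

\section{Introduction}
Online regression is a basic model of sequential prediction \citep{Vovk:2001,Azoury:2001}. In round $t$, an agent sees a context $\x_t\in\R^d$, makes a prediction $m_t$, and observes a response $y_t$. The contexts may be chosen by an adversary who watches the agent. This generality makes online regression a building block for contextual bandits, where the agent itself picks $\x_t$ from a decision set $\D_t$ \citep{Foster:2020}.

The classical theory trusts every response, whereas in practice sensors fail and clicks are forged. The contamination model of \citet{Huber:1964} describes such feedback. Combined with a generalized linear model \citep{Filippi:2010}, it reads
\begin{equation}\label{huber}
y_t=\begin{cases}\mu(\x_t^\top\bt_*)+\xi_t&\text{with probability }1-\eta,\\ \text{a value chosen by the adversary}&\text{with probability }\eta,\end{cases}
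\end{equation}
where $\norm{\bt_*}_2\le S$, $\mu(\cdot)$ is a link function, and $\xi_t$ is noise of scale $\sigma$. The agent is judged against the uncontaminated model. For regression and for bandits, the criteria are
\begin{equation*}
\Err(T)=\sum_{t=1}^T(m_t-\x_t^\top\bt_*)^2,\qquad
R(T)=\sum_{t=1}^T\Big(\max_{\x\in\D_t}\mu(\x^\top\bt_*)-\mu(\x_t^\top\bt_*)\Big).
\end{equation*}

The problem is difficult when $\sigma\ll S$. Even after the responses are clipped to their natural range, an outlier can have size $S$. Robust losses do not remove the dependence on $S$ either: \citet{Chen:2021} constructed an instance on which every convex M-estimator has error $\Omega(\eta^3S\sigma)$ per round. They also gave polynomial-time algorithms whose long-run error does not depend on $S$. To our knowledge, these remain the best results for this problem, and Table~\ref{table} compares them with ours.

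\begin{table}[t]
\centering\small
\caption{Guarantees for the identity link, Gaussian noise and $\eta<0.499$. Here $K$ is the number of arms and $k=\min\{K,d\}$. The last column is the cost of updating the estimator.}\label{table}
\begin{tabular}{lllll}
\toprule
&Criterion&Term linear in $T$&Remainder&Update\\
\midrule
\citet{Chen:2021}&$\Err(T)$&$\sigma^2\eta^2\log(1/\eta)T$&$\mathrm{poly}(S,\sigma,d)\,o(T)$&SDP\\
This work&$\Err(T)$&$\sigma^2\eta^2T$&$\widetilde O(\sigma^2d+S^2)$&$O(d^2\log T)$\\
\midrule
\citet{Chen:2021}&$R(T)$&$\sigma\eta\sqrt{K\log(1/\eta)}\,T$&$\mathrm{poly}(S,\sigma,K)\,o(T)$&SDP\\
This work&$\E[R(T)]$&$\sigma\eta\sqrt k\,T$&$\widetilde O(\sigma\sqrt{kdT}+Sd)$&$O(d^2\log T)$\\
\bottomrule
\end{tabular}
\end{table}

Their work leaves three questions. First, can the logarithmic error of uncontaminated regression, and the $\sqrt T$ regret of uncontaminated bandits, be retained on top of the unavoidable linear term? Second, is the linear term for Gaussian noise their upper bound $\sigma^2\eta^2\log(1/\eta)T$ or their lower bound $\sigma^2\eta^2T$? Third, can a recursive update, comparable in cost to recursive least squares, achieve such guarantees?

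We answer all three questions. Our starting point is an idea of \citet{Xue:2023} for heavy-tailed bandits: truncate each observation once, at a level inversely proportional to its leverage, and pass it to an online Newton step (ONS). Our contributions are the following.
\begin{itemize}
\item We add a \emph{gate} to the truncated ONS. A residual inside the gate increases the curvature matrix, and a residual outside the gate decreases it. This turns a bounded update into progress proportional to the \emph{squared} error, for every $\eta<1/2$ (Theorem~\ref{thm:layer}).
\item We stack $O(\log T)$ such updates to obtain a regression algorithm (Theorem~\ref{thm:reg}). For Gaussian, sub-Gaussian and $p$-th moment noise with $p\ge2$, its error is minimax optimal up to a constant factor and an additive $O(S^2\log^2T)$ (Theorem~\ref{thm:lower}).
\item We obtain a bandit algorithm in which the range $S$ enters only through an additive $O(Sd\log T)$ (Theorem~\ref{thm:bandit}). Over arbitrary finite decision sets, its regret is minimax optimal up to a factor $O(\log T)$ (Theorem~\ref{thm:lower}).
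\end{itemize}

\section{Related Work}
This section reviews the two lines of work that we combine. We write $\norm{\x}_\A=\sqrt{\x^\top\A\x}$, and $[u]_h=\max\{-h,\min\{u,h\}\}$ denotes the truncation of $u$ at level $h$.

\subsection{Online Newton Step with Truncation}
ONS was introduced by \citet{Hazan:2007}. We describe the version used in the algorithm CRTM of \citet{Xue:2023}. CRTM replaces $y_t$ by $\tilde y_t=y_t\I\{\norm{\x_t}_{\V_t^{-1}}|y_t|\le\Gamma\}$, adds a positive multiple of $\x_t\x_t^\top$ to $\V_t$, and sets
\begin{equation*}
\bt_{t+1}=\argmin_{\norm{\bt}_2\le S}\ \tfrac12\norm{\bt-\bt_t}_{\V_{t+1}}^2+\big(\mu(\x_t^\top\bt_t)-\tilde y_t\big)\x_t^\top\bt .
\end{equation*}
The truncation bounds the length of each step in the local norm. An induction on $\norm{\bt_t-\bt_*}_{\V_t}$ then gives exponential concentration under heavy tails. We use both the truncation rule and this induction.

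Leverage-dependent truncation of residuals appears in the Huber-loss methods of \citet{Huang:2023} and \citet{Wang:2025}, and residual clipping is standard in robust filtering \citep{Ruckdeschel:2012}. Our potential function comes from the view of ONS as exponential weights over Gaussians \citep{Hoeven:2018}, and our closed-form projection is that of \citet{Luo:2016}. Curvature updates of either sign occur, for a different purpose, in bandit convex optimization \citep{Fokkema:2024}, and covariance inflation is a familiar heuristic in filtering. Routing contexts through layers according to their leverage goes back to \citet{Auer:2002}.

\subsection{Learning with Contaminated Feedback}
The closest work is \citet{Chen:2021}, who treat the identity link. On a batch of $n$ points, they alternate between weighted least squares and a semidefinite program (SDP) that chooses the weights. For $\eta\ge1/3$ they use a degree-four sum-of-squares relaxation. A cutting-plane or gradient method converts the batch estimator into an online one, and the reduction of \citet{Foster:2020} yields a bandit algorithm. Their bound on the total squared error of a batch contains a term of order $S^2\sqrt{\eta n}$, so the online remainder is a power of $T$ even when $\sigma=0$.

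A second line of work gives the adversary a budget on the total magnitude of corruption \citep{He:2022,Kim:2026,Tani:2026}. The regret bounds contain $d$ times the budget. Under \eqref{huber}, the budget can be of order $S\eta T$ even after clipping, so these bounds scale with the range. Finally, \citet{Pesme:2020} study online regression with Gaussian contexts and oblivious outliers, and \citet{Diakonikolas:2021} study exact offline recovery with randomly located outliers and no other noise.

\section{Algorithms}
We first specify the model. We then present the gated update, the two algorithms built from it, and the lower bounds. All proofs are in the appendix.

\subsection{Learning Model}
Let $T\ge2$, and let $\G_{t-1}$ be the $\sigma$-field of everything that precedes $y_t$, including $\x_t$. Contexts and decision sets may depend arbitrarily on the past. We write $\E_t$ and $\Pr_t$ for conditioning on $\G_{t-1}$. The observed noise is $\nu_t=y_t-\mu(\x_t^\top\bt_*)$. Model \eqref{huber} means that the conditional law of $\nu_t$ is $(1-\eta)P_t+\eta P_t'$, where $P_t$ is the conditional law of $\xi_t$ and $P'_t$ is arbitrary.

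\begin{assume}\label{ass:1}
$\norm{\bt_*}_2\le S$, and all contexts satisfy $\norm{\x}_2\le1$. For some $\kappa\in(0,1]$, the link satisfies $\kappa(u-u')\le\mu(u)-\mu(u')\le u-u'$ whenever $-S\le u'\le u\le S$.
\end{assume}
Any other Lipschitz constant reduces to $1$ by rescaling the responses. Our analysis uses only three properties of the noise.

\begin{assume}\label{ass:2}
There are numbers $g\in(0,1/2]$, $\Gamma>0$, $v>0$ and $b\in[0,\sqrt v]$ such that, for all $t$,
\begin{equation*}
\Pr\nolimits_t\{|\nu_t|\le\Gamma/2\}\ge\frac{1+g}2,\qquad \big|\E_t[\nu_t]_\Gamma\big|\le b,\qquad \E_t[\nu_t]_\Gamma^2\le v .
\end{equation*}
\end{assume}
Throughout, $O(\cdot)$ hides factors polynomial in $1/g$ and $1/\kappa$. The next lemma shows that Assumption~\ref{ass:2} covers contamination at any rate below $1/2$.

\begin{lem}\label{lem:noise}
Suppose that \eqref{huber} holds with $\eta\le1/2-g$, and fix $\zeta\in(0,1]$ with $\zeta\ge\eta$. Then Assumption~\ref{ass:2} holds in each of the following cases.
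\begin{enumerate}
\item[(a)] $P_t$ is symmetric and $\Pr_t\{|\xi_t|>2\sigma/g\}\le g/2$. Take $\Gamma=4\sigma/g$, $b=\eta\Gamma$ and $v=\Gamma^2$.
\item[(b)] $\E_t\xi_t=0$ and $\Pr_t\{|\xi_t|>u\}\le2e^{-u^2/(2\sigma^2)}$ for all $u>0$. Take $\Gamma=\sigma\sqrt{8\ln(4/(g\zeta))}$.
\item[(c)] $\E_t\xi_t=0$ and $\E_t|\xi_t|^p\le\sigma^p$ for some $p>1$. Take $\Gamma=4\sigma\zeta^{-1/p}/g$.
\end{enumerate}
In cases (b) and (c), take $b=2\zeta\Gamma$ and $v=4\sigma^2+4\zeta\Gamma^2$.
\end{lem}

Case (a) includes Gaussian and Cauchy noise of scale $\sigma$. We call (a), (b), and (c) with $p\ge2$ the \emph{standard classes}. For these classes, the choice $\zeta=\max\{\eta,1/T\}$ gives
\begin{equation}\label{standard}
\sigma^2\le v=O(\sigma^2),\qquad b=O\Big(\sigma\phi(\eta)+\frac\sigma{\sqrt T}\Big),\qquad
\phi(\eta)=\begin{cases}\eta&\text{in (a)},\\ \eta\sqrt{\ln(1/\eta)}&\text{in (b)},\\ \eta^{1-1/p}&\text{in (c)}.\end{cases}
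\end{equation}
Misspecification is covered as well. If $|u|\le\epsilon$, then $|[\nu+u]_{\Gamma+2\epsilon}-[\nu]_\Gamma|\le3\epsilon$. Hence shifting each response by at most $\epsilon$ only replaces $(\Gamma,b,\sqrt v)$ by $(\Gamma+2\epsilon,b+3\epsilon,\sqrt v+3\epsilon)$.

\subsection{Truncation with a Gate}
Our basic component is the Gated Newton Layer, given in Algorithm~\ref{alg:layer}. A layer has a scale $\tau$ and an initial variance $\rho$. It uses the constants
\begin{equation}\label{constants}
\beta=\frac{g\kappa^2}{24},\qquad c=\frac{\beta g}5,\qquad\lambda_0=\frac c{13},\qquad C=\frac{10^4}{(c\kappa)^2}.
\end{equation}
In state $(\bt,\V)$, the layer assigns to a context $\x$ the \emph{prediction} $[\x^\top\bt]_S$ and the \emph{leverage} $\norm{\x}_{\V^{-1}}$. An update takes $O(d^2)$ operations if $\V^{-1}$ is maintained by the Sherman--Morrison formula.

\begin{algorithm}[t]
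\caption{Gated Newton Layer with parameters $(\tau,\rho)$}\label{alg:layer}
\begin{algorithmic}[1]
\State Initialize $\bt_1=\bm0$ and $\V_1=\mathbf I_d/\rho$
\For{each round $t$ in which the layer is fed a pair $(\x_t,y_t)$ with $\x_t\ne\bm0$}
\State $m_t=[\x_t^\top\bt_t]_S$, \ $s_t=\norm{\x_t}_{\V_t^{-1}}$, \ $r_t=y_t-\mu(m_t)$, \ $\lambda_t=\lambda_0/\max\{\tau^2,s_t^2\}$
\State Project: $\bt_t^\circ=\bt_t+(m_t-\x_t^\top\bt_t)\V_t^{-1}\x_t/s_t^2$
\State Truncate: $\Gamma_t=\min\{\Gamma,\ \tau^2/\min\{s_t,\tau\}\}$ and $a_t=(1+s_t/\Gamma_t)[r_t]_{\Gamma_t}$
\State Gate: $\chi_t=+1$ if $|r_t|\le s_t+\Gamma_t$, and $\chi_t=-1$ otherwise
\State Update: $\V_{t+1}=\V_t+\lambda_t\beta\chi_t\x_t\x_t^\top$ and $\bt_{t+1}=\bt_t^\circ+\lambda_ta_t\V_{t+1}^{-1}\x_t$
\EndFor
\State In all other rounds, the state is unchanged
\end{algorithmic}
\end{algorithm}

To see the purpose of the gate, let $\Delta_t=\x_t^\top\bt_*-m_t$ and consider the potential $\norm{\bt_t-\bt_*}_{\V_t}^2-\ln\det\V_t$. When $|\Delta_t|$ is large, a truncated gradient step lowers the potential only in proportion to $|\Delta_t|$, which cannot pay for the loss $\Delta_t^2$. To first order, the matrix update lowers it by $\lambda_t\beta\chi_t(s_t^2-\Delta_t^2)$. Thus the gate is a bet on whether the error exceeds the leverage. The bet is right more often than wrong when $|\Delta_t|\le s_t$ and when $|\Delta_t|\gg s_t+\Gamma_t$. In between, the gradient step pays.

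The resulting guarantee is stated for the loss
\begin{equation*}
\ell_t=\omega_t(\Delta_t^2+s_t^2),\qquad\omega_t=\tau^2/\max\{\tau^2,s_t^2\}.
\end{equation*}

\begin{thm}\label{thm:layer}
Let Assumptions~\ref{ass:1} and \ref{ass:2} hold, and let $\tau^2\ge Cv$. Suppose that a layer is fed a set $I$ of rounds, where $\{t\in I\}\in\G_{t-1}$ and $|I|\le n$ for a fixed number $n$. Define $\Lambda=S^2/\rho+d\ln(1+\rho n/(d\tau^2))$. Then
\begin{equation}\label{layer-exp}
\E\sum_{t\in I}\ell_t\le C\big(\tau^2\Lambda+b^2\,\E|I|\big).
\end{equation}
Moreover, for any $\delta\in(0,1)$ and $\iota=\ln(e/\delta)$, with probability at least $1-\delta$,
\begin{equation}\label{layer-hp}
\sum_{t\in I}\ell_t\le C\big(\tau^2\Lambda+b^2n+S^2\iota+\tau^2\iota^2\big).
\end{equation}
\end{thm}

\noindent\textbf{Remark:} We say that the layer \emph{accepts} a context if its leverage is at most $\tau$, and \emph{rejects} it otherwise. In an accepted round $\ell_t\ge\Delta_t^2$, and in a rejected round $\ell_t\ge\tau^2$. Theorem~\ref{thm:layer} therefore controls both the error on accepted rounds and the number of rejections. Because $\V_t$ can shrink, the bound on rejections is linear in $n$. It is, however, a small fraction of $n$, so the rejected rounds can be handed to another layer.

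\subsection{Online Regression}
A \emph{stack} consists of layers $0,1,\dots,J$ with parameters $(\tau_j,\rho_j)$. In round $t$, let $j_t(\x)$ be the first layer that accepts $\x$, and let $f_t(\x)$ be the prediction of that layer. If all layers reject $\x$, set $j_t(\x)=J+1$ and $f_t(\x)=0$. Our first algorithm, Gated Newton Regression (GNR), uses a stack with geometrically increasing scales.

\begin{algorithm}[t]
\caption{Gated Newton Regression (GNR)}\label{alg:reg}
\textbf{Input}: $g,\kappa,S,\Gamma,v$ and $T$
\begin{algorithmic}[1]
\State $\tau_0^2=\max\{4Cv,S^2/T\}$, \ $\rho_0=\max\{S^2/d,S\tau_0/\sqrt T\}$, \ $J=\max\{0,\lceil\log_2(S/\tau_0)\rceil\}$
\State $\tau_j=2^j\tau_0$ and $\rho_j=\tau_j^2/(16C)$ for $j=1,\dots,J$
\For{$t=1,\dots,T$}
\State Observe $\x_t$, predict $f_t(\x_t)$, and observe $y_t$
\State Feed $(\x_t,y_t)$ to every layer $j\le\min\{j_t(\x_t),J\}$
\EndFor
\end{algorithmic}
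\end{algorithm}

The bound involves the function
\begin{equation*}
F(u)=u^2d\ln\Big(1+\frac{S\sqrt T}{ud}\Big).
\end{equation*}
It satisfies $F(u)\le uS\sqrt T$, and $F(Au)\le A^2F(u)$ for $A\ge1$.

\begin{thm}\label{thm:reg}
Under Assumptions~\ref{ass:1} and \ref{ass:2}, for any $\delta\in(0,1)$, with probability at least $1-\delta$, the error of GNR satisfies
\begin{equation*}
\Err(T)=O\big(b^2T+F(\sqrt v)+(S^2+v)\ln^2(T/\delta)\big).
\end{equation*}
In particular, for the standard classes with $\sigma\le S$,
\begin{equation*}
\Err(T)=O\Big(\sigma^2\phi(\eta)^2T+\sigma^2d\ln\Big(1+\frac{S\sqrt T}{\sigma d}\Big)+S^2\ln^2(T/\delta)\Big).
\end{equation*}
\end{thm}

\noindent\textbf{Remark:} GNR stores no observations, and it uses $O(d^2\log T)$ memory and operations per round. For symmetric noise, it removes the factor $\log(1/\eta)$ from the bound of \citet{Chen:2021}, and it needs no knowledge of $\eta$ beyond $\eta\le1/2-g$. Since $F(\sigma)\le\sigma S\sqrt T$, the bound is also dimension-free. For infinite-variance noise with $1<p<2$ and $T\ge d$, the choice $\zeta=\max\{\eta,d/T\}$ gives $\Err(T)=\widetilde O(\sigma^2(\eta+d/T)^{2-2/p}T+S^2)$.

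\subsection{Generalized Linear Bandits}
Suppose that $|\D_t|\le K$, and let $k=\min\{K,d\}$. GNR can be used in the reduction of \citet{Foster:2020}, but the additive $S^2$ in its error would become $S\sqrt{KT}$ in the regret. Our second algorithm, Gated Newton Bandit (GNB), avoids this term by giving all layers the same scale. Whenever the whole stack rejects some arm, GNB plays that arm. Otherwise, it samples from a distribution $q_t$ on $\D_t$ such that
\begin{equation}\label{dec}
\max_{\z\in\D_t}\ \max_{\norm{\bt}_2\le S}\ \sum_{\x\in\D_t}q_t(\x)\Big((\z-\x)^\top\bt-\gamma\big(\x^\top\bt-f_t(\x)\big)^2\Big)\le\frac k{2\gamma}.
\end{equation}
This is the estimation-to-decisions rule of \citet{Foster:2021}. The left side is convex in $q_t$ and is evaluated by maximizing at most $K$ concave quadratics over a ball. Its minimum is at most $k/(4\gamma)$ by Lemma~\ref{lem:dec}, so $q_t$ can be found in polynomial time.

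\begin{algorithm}[t]
\caption{Gated Newton Bandit (GNB)}\label{alg:bandit}
\textbf{Input}: $g,\kappa,S,\Gamma,b,v,k$ and $T$
\begin{algorithmic}[1]
\State $J=\lceil\log_2T\rceil$; every layer has $\tau^2=\max\{2Cv,S^2/T\}$ and $\rho=S^2/d$
\State $\bar\Lambda=d+d\ln(1+T^2)$, \ $U=2Cb^2T+2C(J+1)\tau^2\bar\Lambda$, \ $\gamma=\sqrt{kT/(2U)}$
\For{$t=1,\dots,T$}
\State If some $\x\in\D_t$ has $j_t(\x)=J+1$, let $\x_t=\x$; otherwise draw $\x_t\sim q_t$ satisfying \eqref{dec}
\State Play $\x_t$, observe $y_t$, and feed $(\x_t,y_t)$ to every layer $j\le\min\{j_t(\x_t),J\}$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:bandit}
Under Assumptions~\ref{ass:1} and \ref{ass:2}, the regret of GNB satisfies
\begin{equation*}
\E[R(T)]=O\big(b\sqrt k\,T+\sqrt{vkdT}\ln T+Sd\ln T\big).
\end{equation*}
For the standard classes, this is $O\big(\sigma\phi(\eta)\sqrt k\,T+\sigma\sqrt{kdT}\ln T+Sd\ln T\big)$.
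\end{thm}

\noindent\textbf{Remark:} The bound holds for arbitrarily many arms, and no power of $T$ is multiplied by $S$. For comparison, the budget-based bounds of Section~2.2 have a linear term of order $S\eta dT$.

\subsection{Lower Bounds}
The last theorem shows that the terms above are necessary. Its proof assembles known constructions: indistinguishable contaminated distributions \citep{Gao:2018}, the van Trees inequality \citep{Gill:1995}, and nearly orthogonal arms \citep{Weisz:2020}.

\begin{thm}\label{thm:lower}
Fix a standard class, the identity link, $0<\sigma\le S$ and $0<\eta\le1/2-g$. For every regression algorithm, there is an instance with
\begin{equation*}
\E[\Err(T)]=\Omega\big(\sigma^2\phi(\eta)^2T+F(\sigma)+S^2\big).
\end{equation*}
If $d\ge2$ and $T\ge d^2$, then for every bandit algorithm there is an instance with a fixed finite decision set and
\begin{equation*}
\E[R(T)]=\Omega\Big(\min\big\{S,\ \sigma\phi(\eta)\sqrt{d/\ln T}\big\}\,T+\sigma d\sqrt T+Sd\Big).
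\end{equation*}
The implied constants are absolute, except for a dependence on $p$ in case (c).
\end{thm}

\noindent\textbf{Remark:} Since $\Err(T)\le4S^2T$ for GNR, Theorem~\ref{thm:reg} with $\delta=1/T$ also bounds the expected error. For fixed $g$ and $p$, the minimax error is therefore of order $\sigma^2\phi(\eta)^2T+F(\sigma)$, plus a term between $S^2$ and $S^2\ln^2T$. Since $R(T)\le2ST$ always holds, Theorem~\ref{thm:bandit} matches the second lower bound up to a factor $O(\ln T)$.

\section{Conclusion and Future Work}
We have determined the minimax rates of online regression and generalized linear bandits with Huber-contaminated feedback, up to the logarithmic factors stated above. The rates are attained by a leverage-truncated Newton step in which a gate chooses the sign of the curvature update.

Some limitations remain. The constants are large, their dependence on $g$ and $\kappa$ is not optimized, and we have not tested the algorithms numerically. Both algorithms need an upper bound on the noise scale. GNB also needs $b$, its guarantee is in expectation, and we do not claim that its factor $\sqrt k$ is optimal for small $K$. Removing these restrictions is left for future work.

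\newpage
\appendix

\section{Proof of Theorem~\ref{thm:layer}}
The proof has three parts: a deterministic inequality for the update, a bound on its expected progress, and a concentration argument. Rounds with $\x_t=\bm0$ have $\ell_t=0$ and do not change the state, so we remove them from $I$. We write
\begin{equation*}
M=\frac{10}{(c\kappa)^2}=\frac C{1000},\qquad Q_t=\Delta_t^2+s_t^2,\qquad N_t=\tau^2\norm{\bt_t-\bt_*}_{\V_t}^2 ,
\end{equation*}
and
\begin{equation*}
G_t=2a_t\Delta_t+\beta\chi_t(s_t^2-\Delta_t^2)-2\lambda_ta_t^2s_t^2-\lambda_ts_t^4,\qquad W_t=\omega_tG_t .
\end{equation*}
For $t\notin I$, set $W_t=\ell_t=0$. Note that $\lambda_t=\lambda_0\omega_t/\tau^2$, $\lambda_ts_t^2\le\lambda_0$ and $\lambda_tv\le\lambda_0$.

\subsection{Deterministic Bound for the Update}
\begin{lem}\label{lem:pot}
Every $\V_t$ is positive definite, and for every $t$,
\begin{equation*}
N_{t+1}+\lambda_0\sum_{i\le t}W_i\le\tau^2\Lambda .
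\end{equation*}
Moreover, $|\Delta_t|\le s_t\sqrt{N_t}/\tau$ for $t\in I$.
\end{lem}
\textbf{Proof.} Let $t\in I$ and $u=\lambda_t\beta\chi_ts_t^2$, so that $|u|\le1/2$. If $\V_t$ is positive definite, then so is $\V_{t+1}$, and
\begin{equation}\label{rankone}
\x_t^\top\V_{t+1}^{-1}\x_t=\frac{s_t^2}{1+u}\le2s_t^2,\qquad
\ln\frac{\det\V_{t+1}}{\det\V_t}=\ln(1+u)\ge u-u^2\ge\lambda_t\beta\chi_ts_t^2-\lambda_t^2s_t^4 .
\end{equation}
The point $\bt_t^\circ$ is the $\V_t$-norm projection of $\bt_t$ onto the slab $\{\bt:|\x_t^\top\bt|\le S\}$, which contains $\bt_*$. Thus $\norm{\bt_t^\circ-\bt_*}_{\V_t}\le\norm{\bt_t-\bt_*}_{\V_t}$. Since $\Delta_t=\x_t^\top(\bt_*-\bt_t^\circ)$, the last claim follows from the Cauchy--Schwarz inequality. Expanding the square gives
\begin{equation*}
\norm{\bt_{t+1}-\bt_*}_{\V_{t+1}}^2=\norm{\bt_t^\circ-\bt_*}_{\V_t}^2+\lambda_t\beta\chi_t\Delta_t^2-2\lambda_ta_t\Delta_t+\lambda_t^2a_t^2\,\x_t^\top\V_{t+1}^{-1}\x_t .
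\end{equation*}
Define $\Phi_t=N_t-\tau^2\ln\det(\rho\V_t)$. The last display and \eqref{rankone} show that
\begin{equation*}
\Phi_t-\Phi_{t+1}\ge\tau^2\lambda_tG_t=\lambda_0W_t .
\end{equation*}
We have $\Phi_1\le\tau^2S^2/\rho$. Also $\mathrm{tr}(\rho\V_{t+1})\le d+\rho n/\tau^2$, so $\ln\det(\rho\V_{t+1})\le d\ln(1+\rho n/(d\tau^2))$ by the AM--GM inequality. Summing over rounds proves the lemma. $\hfill\square$

\subsection{Expected Progress of the Gate}
We first check that lowering the truncation level from $\Gamma$ to $\Gamma_t$ does little harm.
\begin{lem}\label{lem:level}
Let $t\in I$, $\mathcal E_t=\{|\nu_t|\le\Gamma_t/2\}$ and $b_t=|\E_t[\nu_t]_{\Gamma_t}|$. Then $\Pr_t(\mathcal E_t)\ge(1+g)/2$ and $b_t\le\min\{\Gamma_t,\ b+s_t/M\}$.
\end{lem}
\textbf{Proof.} Clearly $b_t\le\Gamma_t$. If $\Gamma_t=\Gamma$, the rest is Assumption~\ref{ass:2}. Otherwise, $\Gamma_t=\max\{\tau,\tau^2/s_t\}<\Gamma$. Markov's inequality for $[\nu_t]_\Gamma^2$ gives $\Pr_t(\mathcal E_t^c)\le4v/\tau^2\le1/4\le(1-g)/2$. Furthermore, $|[\nu_t]_\Gamma-[\nu_t]_{\Gamma_t}|\le[\nu_t]_\Gamma^2/\Gamma_t$, so
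\begin{equation*}
b_t\le b+v/\Gamma_t\le b+vs_t/\tau^2\le b+s_t/M .\tag*{$\square$}
\end{equation*}

The next lemma is the main step.
\begin{lem}\label{lem:drift}
For $t\in I$, we have $\E_ta_t^2\le3(v+Q_t)$ and $\E_tW_t\ge\frac c2\ell_t-2cMb^2$.
\end{lem}
\textbf{Proof.} We omit the index $t$ except in $\Gamma_t$, $b_t$ and $\E_t$. Let $D=\mu(\x^\top\bt_*)-\mu(m)$ and $w=s+\Gamma_t$. Then $r=D+\nu$ and $a=(w/\Gamma_t)[r]_{\Gamma_t}$. The argument is invariant under negating $\Delta$, $D$ and $\nu$ together, so we assume $\Delta\ge0$. Assumption~\ref{ass:1} then gives $\kappa\Delta\le D\le\Delta$.

\emph{Step 1: the gradient term.} Suppose that $D\le3\Gamma_t/2$. The difference $[D+\nu]_{\Gamma_t}-[\nu]_{\Gamma_t}$ is nonnegative, and on $\mathcal E$ it is at least $\min\{D,\Gamma_t/2\}\ge D/3$. Hence
\begin{equation*}
\Delta\,\E_t[r]_{\Gamma_t}\ge\frac\kappa6\Delta^2-b_t\Delta\ge\frac\kappa{12}\Delta^2-\frac3\kappa b_t^2 .
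\end{equation*}
If $D>3\Gamma_t/2$, then $[r]_{\Gamma_t}=\Gamma_t$ on $\mathcal E$, so $\Delta\,\E_t[r]_{\Gamma_t}\ge g\Gamma_t\Delta$. In both cases,
\begin{equation*}
\Delta\,\E_t[r]_{\Gamma_t}\ge\frac{g\kappa}{12}\min\{\Delta^2,\Gamma_t\Delta\}-\frac3\kappa b_t^2 .
\end{equation*}
Multiplying by $2w/\Gamma_t$, and using $w\ge\Gamma_t\ge b_t$, we obtain
\begin{equation}\label{location}
\E_t(2a\Delta)\ge\frac{g\kappa}6\min\{\Delta^2,w\Delta\}-\frac6\kappa b_t(b_t+s).
\end{equation}

\emph{Step 2: the gate term.} Let $\bar\chi=\E_t\chi\in[-1,1]$. There are three cases.
\begin{itemize}
\item If $\Delta\le s$, then $|r|\le w$ on $\mathcal E$. Thus $\bar\chi\ge g$, and $\bar\chi(s^2-\Delta^2)\ge g(Q-2\Delta^2)\ge gQ-2\Delta^2$.
\item If $s<\Delta\le2w/\kappa$, then $\bar\chi(s^2-\Delta^2)\ge s^2-\Delta^2=Q-2\Delta^2\ge gQ-2\Delta^2$.
\item If $\Delta>2w/\kappa$, then $D>2w$, so $r>w$ on $\mathcal E$ and $\bar\chi\le-g$. Since $\Delta\ge2s$, we get $\bar\chi(s^2-\Delta^2)\ge g(\Delta^2-s^2)\ge3gQ/5$.
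\end{itemize}
In the first two cases, $\Delta\le2w/\kappa$, so the first term on the right of \eqref{location} is at least $g\kappa^2\Delta^2/12=2\beta\Delta^2$. In the third case, that term is nonnegative. As $\beta g=5c$, all three cases give
\begin{equation}\label{firstorder}
\E_t\big(2a\Delta+\beta\chi(s^2-\Delta^2)\big)\ge3cQ-\frac6\kappa b_t(b_t+s)\ge2cQ-cMb_t^2 .
\end{equation}
The second inequality uses $6b_ts/\kappa\le cs^2+9b_t^2/(c\kappa^2)$ and $6/\kappa\le1/(c\kappa^2)$.

\emph{Step 3: the second-order terms.} We have $|a|\le|[r]_{\Gamma_t}|+s\le|[\nu]_\Gamma|+\Delta+s$. This gives $\E_ta^2\le3(v+Q)$. Consequently,
\begin{equation}\label{secondorder}
\E_t(2\lambda a^2s^2+\lambda s^4)\le6\lambda_0s^2+6\lambda_0Q+\lambda_0s^2\le13\lambda_0Q=cQ .
\end{equation}
By \eqref{firstorder} and \eqref{secondorder}, $\E_tG\ge c(Q-Mb_t^2)$. Lemma~\ref{lem:level} gives $Mb_t^2\le2Mb^2+2s^2/M\le2Mb^2+Q/2$. Multiplying by $\omega\le1$ completes the proof. $\hfill\square$

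\subsection{Concentration by Truncation}
Here we use the leverage-dependent truncation and the induction of \citet{Xue:2023}. Let $B=4S^2+\tau^2$. Since $|\Delta_t|\le2S$ and $\omega_ts_t^2\le\tau^2$, we have $\ell_t\le B$.

\begin{lem}\label{lem:range}
For $t\in I$, we have $|W_t|\le4\tau\sqrt{N_t}+3B$ and $\E_tW_t^2\le62B\ell_t$.
\end{lem}
\textbf{Proof.} We again omit the index. Let $\bar s=\min\{s,\tau\}$, so that $\omega s^2=\bar s^2$ and $\omega s\le\bar s$. The truncation rule ensures $\Gamma_t\bar s\le\tau^2$. As $|a|\le\Gamma_t+s$, it follows that
\begin{equation}\label{trunc}
\omega|a|s\le2\tau^2 .
\end{equation}
Therefore $2\omega\lambda a^2s^2=2\lambda_0(\omega as)^2/\tau^2\le\omega|a|s$. Also $\omega\beta|s^2-\Delta^2|+\omega\lambda s^4\le(\beta+\lambda_0)\ell\le\ell$. Together,
\begin{equation*}
|W|\le\omega|a|(2|\Delta|+s)+\ell .
\end{equation*}
The first claim follows from \eqref{trunc} and $|\Delta|\le s\sqrt N/\tau$. For the second claim, $(2|\Delta|+s)^2\le5Q$ and Lemma~\ref{lem:drift} give
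\begin{equation*}
\E_tW^2\le30\omega^2(v+Q)Q+2\ell^2\le30(v+\ell)\ell+2\ell^2\le62B\ell .\tag*{$\square$}
\end{equation*}

In particular, each $W_t$ is integrable. Taking expectations in Lemma~\ref{lem:pot} and applying Lemma~\ref{lem:drift}, we get
\begin{equation*}
\E\sum_{t\in I}\ell_t\le\frac{26}{c^2}\tau^2\Lambda+4Mb^2\,\E|I|,
\end{equation*}
which proves \eqref{layer-exp}.

To prove \eqref{layer-hp}, define the deterministic numbers
\begin{equation*}
\bar N=2\tau^2\Lambda+\frac{4b^2n}{\kappa^2}+40B\iota+\tau^2\iota^2,\qquad\frac1\alpha=4\tau\sqrt{\bar N}+\frac{248B}c,
\end{equation*}
and let $X_t=W_t\,\I\{N_t\le\bar N\}$. The indicator is $\G_{t-1}$-measurable, and $\alpha|X_t|\le1$ by Lemma~\ref{lem:range}. Since $e^{-u}\le1-u+u^2$ for $|u|\le1$, the process
\begin{equation*}
\exp\Big(\sum_{i\le t}\big(-\alpha X_i+\alpha\E_iX_i-\alpha^2\E_iX_i^2\big)\Big)
\end{equation*}
is a nonnegative supermartingale starting from $1$. By Ville's maximal inequality, with probability at least $1-\delta$,
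\begin{equation}\label{ville}
\sum_{i\le t}X_i\ge\sum_{i\le t}\big(\E_iX_i-\alpha\E_iX_i^2\big)-\frac\iota\alpha\qquad\text{for all }t .
\end{equation}

We show by induction that $N_t\le\bar N$ for all $t$ on this event. Initially, $N_1\le\tau^2\Lambda\le\bar N$. Suppose that $N_1,\dots,N_t\le\bar N$, so that $X_i=W_i$ for $i\le t$. Because $62\alpha B\le c/4$, inequality \eqref{ville} and Lemmas~\ref{lem:drift} and \ref{lem:range} yield
\begin{equation*}
\sum_{i\le t}W_i\ge\frac c4\sum_{i\le t}\ell_i-2cMb^2n-\frac\iota\alpha .
\end{equation*}
We insert this into Lemma~\ref{lem:pot} and use $2c\lambda_0M\le2/\kappa^2$, $248\lambda_0/c\le20$ and $4\lambda_0\le1$. The result is
\begin{equation*}
N_{t+1}+\frac{c^2}{52}\sum_{i\le t}\ell_i\le\tau^2\Lambda+\frac{2b^2n}{\kappa^2}+20B\iota+\tau\iota\sqrt{\bar N}\le\bar N,
\end{equation*}
where the last step uses $\tau\iota\sqrt{\bar N}\le(\tau^2\iota^2+\bar N)/2$. This closes the induction and shows that $\sum_{t\in I}\ell_t\le52\bar N/c^2$. Finally, $\iota\ge1$ implies
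\begin{equation*}
\bar N\le160\kappa^{-2}\big(\tau^2\Lambda+b^2n+S^2\iota+\tau^2\iota^2\big).
\end{equation*}
Since $52\cdot160\le10^4$, inequality \eqref{layer-hp} follows. $\hfill\square$

\section{Proof of Theorem~\ref{thm:reg}}
For any stack, define
\begin{equation*}
n_j=|\{t:j_t(\x_t)\ge j\}|,\qquad E_j=\sum_{t:\,j_t(\x_t)=j}\big(f_t(\x_t)-\x_t^\top\bt_*\big)^2 .
\end{equation*}
Layer $j\le J$ is fed $n_j$ rounds, and whether it is fed in round $t$ is determined by $\G_{t-1}$. It rejects $n_{j+1}$ of these rounds and supplies the prediction in the others. Its total loss $L_j=\sum\ell_t$ therefore satisfies
\begin{equation}\label{stack}
E_j+\tau_j^2n_{j+1}\le L_j .
\end{equation}

Now consider the parameters of GNR. We first bound $\Lambda$ for layer $0$ with $n=T$. Let $u=S\sqrt T/(\tau_0d)$. If $u\ge1$, then $\rho_0=S^2/d$ and $\Lambda=d+d\ln(1+u^2)$. If $u<1$, then $\rho_0=S\tau_0/\sqrt T$ and $\Lambda=du+d\ln(1+u)$. In both cases, $\Lambda\le4d\ln(1+u)$, that is, $\tau_0^2\Lambda\le4F(\tau_0)$. For a layer $j\ge1$ and any $n$, we have
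\begin{equation}\label{upperlayers}
\tau_j^2\Lambda\le16CS^2+\frac{\tau_j^2n}{16C}.
\end{equation}

Let $\iota=\ln(e(J+1)/\delta)$, and define the deterministic numbers
\begin{align*}
U_0&=C\big(4F(\tau_0)+b^2T+S^2\iota+\tau_0^2\iota^2\big),\\
U_j&=\tfrac12U_{j-1}+C\big(16CS^2+S^2\iota+\tau_j^2\iota^2\big),\qquad j=1,\dots,J .
\end{align*}

\begin{lem}\label{lem:cascade}
With probability at least $1-\delta$, we have $L_j\le U_j$ for all $j\le J$.
\end{lem}
\textbf{Proof.} Set $\bar n_0=T$ and $\bar n_j=U_{j-1}/\tau_{j-1}^2$ for $j\ge1$. Apply \eqref{layer-hp}, with $n=\bar n_j$ and failure probability $\delta/(J+1)$, to layer $j$ stopped after its first $\lfloor\bar n_j\rfloor$ inputs. For $j\ge1$, the relations $\tau_j=2\tau_{j-1}$ and $\tau_{j-1}^2\ge4Cb^2$ give
\begin{equation*}
C\Big(\frac{\tau_j^2}{16C}+b^2\Big)\bar n_j\le\frac14U_{j-1}+\frac14U_{j-1}.
\end{equation*}
By \eqref{upperlayers} and a union bound, with probability at least $1-\delta$, every stopped layer $j$ has loss at most $U_j$. On this event, $n_j\le\bar n_j$ implies $L_j\le U_j$, which in turn implies $n_{j+1}\le U_j/\tau_j^2$ by \eqref{stack}. Since $n_0=\bar n_0$, the lemma follows by induction on $j$. $\hfill\square$

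A round rejected by every layer has squared error at most $S^2\le\tau_J^2$, so $E_{J+1}\le\tau_J^2n_{J+1}$. By \eqref{stack} and Lemma~\ref{lem:cascade},
\begin{equation*}
\Err(T)=\sum_{j=0}^{J+1}E_j\le\sum_{j=0}^JU_j\le2U_0+2C\sum_{j=1}^J\big(16CS^2+S^2\iota+\tau_j^2\iota^2\big).
\end{equation*}
Since $\tau_0\ge S/\sqrt T$, we have $J=O(\ln T)$. If $J\ge1$, then $\tau_J\le2S$, so $\sum_{j=1}^J\tau_j^2\le6S^2$. The two properties of $F$ give $F(\tau_0)\le4CF(\sqrt v)+S^2$, and $\tau_0^2\le4Cv+S^2$. This proves the first bound. The second follows from \eqref{standard}. $\hfill\square$

\section{Proof of Theorem~\ref{thm:bandit}}
We first show that \eqref{dec} is feasible. The argument is the information-ratio bound of \citet{Russo:2016}, in the form used by \citet{Foster:2021}. We include it because $f_t$ is not linear.

\begin{lem}\label{lem:dec}
For any function $f_t:\D_t\to\R$ and any $\gamma>0$, some distribution $q_t$ makes the left side of \eqref{dec} at most $k/(4\gamma)$.
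\end{lem}
\textbf{Proof.} The expression being maximized is linear in $q_t$ and continuous in $(\z,\bt)$, which ranges over a compact set. By the minimax theorem, it suffices to bound its expectation for an arbitrary random pair $(\z,\bt)$, with $q_t$ depending on the law of that pair.

Let $q_t$ be the law of $\z$, and draw $\x\sim q_t$ independently. Put $\bar\bt=\E\bt$ and $\A=\E\,\x\x^\top$. The rank of $\A$ is at most $k$, and $\z$ lies in the range of $\A$ almost surely. With $\A^+$ denoting the pseudoinverse,
\begin{equation*}
\E(\z-\x)^\top\bt=\E\,\z^\top(\bt-\bar\bt)\le\sqrt{\E\norm{\z}_{\A^+}^2\ \E\norm{\bt-\bar\bt}_\A^2}\le\sqrt{k\,\E\big(\x^\top\bt-f_t(\x)\big)^2}.
\end{equation*}
The last step holds because, for each fixed $\x$, the mean $\x^\top\bar\bt$ minimizes the mean squared distance to $\x^\top\bt$. The inequality $\sqrt{ku}\le k/(4\gamma)+\gamma u$ finishes the proof. $\hfill\square$

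For every layer of GNB, the quantity $\Lambda$ with $n=T$ is at most $\bar\Lambda$, because $\tau^2\ge S^2/T$. Inequalities \eqref{layer-exp} and \eqref{stack} give
\begin{equation}\label{recursion}
\E E_j+\tau^2\,\E n_{j+1}\le C\tau^2\bar\Lambda+Cb^2\,\E n_j,\qquad j=0,\dots,J .
\end{equation}
Since $2Cb^2\le\tau^2$, we have $\E n_{j+1}\le C\bar\Lambda+\E n_j/2$, and hence $\E n_j\le2^{-j}T+2C\bar\Lambda$. In particular, $\E n_{J+1}\le1+2C\bar\Lambda$. Substituting the bound on $\E n_j$ into \eqref{recursion} and summing over $j$, we obtain
\begin{equation*}
\sum_{j=0}^J\E E_j\le2Cb^2T+2C(J+1)\tau^2\bar\Lambda=U .
\end{equation*}

Let $\z_t$ be the best arm in $\D_t$. By Assumption~\ref{ass:1}, the regret in round $t$ is at most $(\z_t-\x_t)^\top\bt_*\le2S$. GNB plays an arm rejected by the whole stack in exactly $n_{J+1}$ rounds. In each other round, we apply \eqref{dec} with $\z=\z_t$ and $\bt=\bt_*$, conditionally on the past and on $\D_t$. This yields
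\begin{equation*}
\E[R(T)]\le2S\,\E n_{J+1}+\frac{kT}{2\gamma}+\gamma\sum_{j=0}^J\E E_j\le2S(1+2C\bar\Lambda)+\sqrt{2kTU}.
\end{equation*}
The theorem follows from $\bar\Lambda=O(d\ln T)$, $U=O(b^2T+(v+S^2/T)d\ln^2T)$, $k\le d$ and \eqref{standard}. $\hfill\square$

\section{Proof of Theorem~\ref{thm:lower}}
The following lemma shows that contamination can hide any small mean.

\begin{lem}\label{lem:hide}
For each standard class, there are a number $\varepsilon\in[\sigma\phi(\eta)/4,\sigma]$ and a distribution $P^0$ with the following property. For every $|u|\le\varepsilon$, the distribution $P^0$ is an $\eta$-contamination of the law of $u+\xi$, for some noise $\xi$ in the class.
\end{lem}
\textbf{Proof.} It suffices that $P^0$ dominates $1-\eta$ times the law of $u+\xi$.

In case (a), let $\xi\sim N(0,\sigma^2)$ and $\varepsilon=\sigma\eta$. The pointwise supremum of the densities of $N(u,\sigma^2)$ over $|u|\le\varepsilon$ has integral $1+2\eta/\sqrt{2\pi}\le1/(1-\eta)$. Normalizing this supremum gives $P^0$.

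In case (b), let $A=\sigma\sqrt{\ln(1/\eta)}$. In case (c), let $A=\sigma\eta^{-1/p}/2$. Put $\varepsilon=\eta A/2$, and let $P^0$ have mass $1-\eta$ at $0$ and mass $\eta/2$ at each of $\pm A$. Let $Y$ equal $A\,\mathrm{sign}(u)$ with probability $|u|/A\le\eta/2$, and $0$ otherwise. Then $\xi=Y-u$ has mean zero, and the required domination holds. In case (c), $(\E|\xi|^p)^{1/p}\le2A\eta^{1/p}=\sigma$. In case (b), the tail condition is trivial at levels $w\le\sigma$ and $w\ge A$. For $\sigma<w<A$, we have $\Pr\{|\xi|>w\}\le\eta\le2e^{-w^2/(2\sigma^2)}$. $\hfill\square$

It is enough to prove each term of each lower bound separately. Let $\sigma_0=\sigma$ in cases (a) and (b), and $\sigma_0=\sigma/\sqrt p$ in case (c). Then uncontaminated $N(0,\sigma_0^2)$ noise is admissible, and $F(\sigma)\le(\sigma/\sigma_0)^2F(\sigma_0)$. We write $\e_i$ for the standard basis vectors.

\subsection{Regression}
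Let $\x_t=\e_1$ and $\bt_*=\pm\varepsilon\e_1$ with a random sign. By Lemma~\ref{lem:hide}, the responses can be i.i.d.\ from $P^0$ under both signs, so the expected error is at least $\varepsilon^2T$. With $\bt_*=\pm S\e_1$, the first round alone costs $S^2$ in expectation.

It remains to obtain $F(\sigma_0)$. If $S>\sigma_0\sqrt T$, then $F(\sigma_0)\le S^2$ and there is nothing to prove. Otherwise, let $d'=\min\{d,\lfloor S\sqrt T/\sigma_0\rfloor\}$, which lies in $[1,T]$, and let $h=S/\sqrt{d'}$. Draw the first $d'$ coordinates of $\bt_*$ independently from the density $h^{-1}\cos^2(\pi u/(2h))$ on $[-h,h]$, and set the others to zero. This density has Fisher information $\pi^2/h^2$. Present each of $\e_1,\dots,\e_{d'}$ for $n=\lfloor T/d'\rfloor\ge T/(2d')$ rounds, with $N(0,\sigma_0^2)$ noise.

By the van Trees inequality \citep{Gill:1995}, any estimate of a coordinate from $l$ observations of it has Bayes squared error at least $(l/\sigma_0^2+\pi^2/h^2)^{-1}$. With $w=S\sqrt T/(\sigma_0d')\ge1$, we get
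\begin{equation*}
\E[\Err(T)]\ge d'\sum_{l=0}^{n-1}\frac{\sigma_0^2}{l+\pi^2\sigma_0^2/h^2}\ge d'\sigma_0^2\ln\Big(1+\frac{w^2}{2\pi^2}\Big)\ge\frac{d'\sigma_0^2\ln(1+w)}{2\pi^2}.
\end{equation*}
If $d'=d$, the right side equals $F(\sigma_0)/(2\pi^2)$. Otherwise, $d'\ge S\sqrt T/(2\sigma_0)$, and the right side is $\Omega(\sigma_0S\sqrt T)=\Omega(F(\sigma_0))$.

\subsection{Bandits}
We use the following observation twice. Suppose that one of $N$ arms is chosen uniformly at random to be special, and that all other arms have one fixed reward law. Until it plays the special arm, the agent behaves as if every arm had that law. Hence it misses the special arm throughout the first $\lfloor N/2\rfloor$ rounds with probability at least $1/2$.

For the first term, let $\alpha=\sqrt{4\ln(2T)/d}$ and $h=\min\{S,\varepsilon/\alpha\}$. If $\alpha>1/2$, use the arms $\pm\e_1$ and $\bt_*=\pm\varepsilon\e_1$ with a random sign, and let all rewards have law $P^0$. The expected regret is $\varepsilon T\ge hT/2$.

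If $\alpha\le1/2$, choose $2T$ unit vectors whose pairwise inner products are at most $\alpha$ in absolute value. They exist by a union bound, because two random vectors in $\{\pm d^{-1/2}\}^d$ violate this condition with probability at most $2e^{-d\alpha^2/2}=2/(2T)^2$. Let $\bt_*$ be $h$ times the special arm. Every other arm has mean at most $h\alpha\le\varepsilon$ in absolute value, so its rewards can have law $P^0$. Its gap is at least $h/2$. By the observation, the expected regret is at least $hT/4$.

For the second term, we use Theorem~24.1 of \citet{Lattimore:2020}. It states that, with arms $[-1,1]^d$ and standard Gaussian noise, every algorithm has expected regret at least $e^{-2}d\sqrt T/8$ for some parameter in $\{\pm T^{-1/2}\}^d$. The best arm is a vertex, so the bound also applies when only vertices can be played. Rescale the arms by $d^{-1/2}$, the parameter by $\sigma_0\sqrt d$ and the noise by $\sigma_0$. The parameter then has norm $\sigma_0d/\sqrt T\le S$, and the regret is $\Omega(\sigma_0d\sqrt T)$.

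For the third term, use the arms $\e_1,\dots,\e_d$ with $N(0,\sigma_0^2)$ noise, and let $\bt_*$ be $S$ times the special arm. By the observation, the expected regret is at least $S\lfloor d/2\rfloor/2$. $\hfill\square$

\section{Proof of Lemma~\ref{lem:noise}}
In all three cases, $\Pr_t\{|\xi_t|>\Gamma/2\}\le g/2$. This is assumed in (a), follows from the tail bound in (b), and follows from Markov's inequality in (c). Therefore
\begin{equation*}
\Pr\nolimits_t\{|\nu_t|\le\Gamma/2\}\ge1-\eta-g/2\ge(1+g)/2 .
\end{equation*}
The outliers contribute at most $\eta\Gamma$ to the absolute truncated mean, and at most $\eta\Gamma^2$ to the truncated second moment. It remains to bound the contribution of $\xi_t$.

In case (a), symmetry gives $\E_t[\xi_t]_\Gamma=0$, and $[\nu_t]_\Gamma^2\le\Gamma^2$ always holds.

In case (b), integrating the tail gives $\E_t\xi_t^2\le4\sigma^2$. Also $\Pr_t\{|\xi_t|>\Gamma\}\le2(g\zeta/4)^4\le\zeta^2/4$. Since $\xi_t$ is centered, the Cauchy--Schwarz inequality yields
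\begin{equation*}
|\E_t[\xi_t]_\Gamma|\le\E_t\big(|\xi_t|\,\I\{|\xi_t|>\Gamma\}\big)\le\sigma\zeta\le\zeta\Gamma .
\end{equation*}

In case (c), we have $\sigma^p\le\zeta\Gamma^p$, so $|\E_t[\xi_t]_\Gamma|\le\sigma^p\Gamma^{1-p}\le\zeta\Gamma$. The moment $\E_t[\xi_t]_\Gamma^2$ is at most $\sigma^2$ if $p\ge2$, and at most $\sigma^p\Gamma^{2-p}\le\zeta\Gamma^2$ if $p<2$.

Adding the two contributions shows that the stated values of $b$ and $v$ are valid. In each case they satisfy $b^2\le v$. $\hfill\square$

\end{document}
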